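# The Error of Chebyshev Approximation by Supermodular and $d$-Increasing Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

For a set $X$ we write $B(X)$ for the space of bounded real functions on $X$ with the uniform norm $\|\cdot\|$. The error of approximation of $f\in B(X)$ by a subset $G$ is

$$\theta_f=\inf\{\|f-g\|: g\in G\}.$$

If $X$ is a chain and $G$ consists of the isotone functions, then

$$\theta_f=\tfrac12\varepsilon_f,\qquad\text{where}\quad \varepsilon_f=\sup_{x\le y}\,[f(x)-f(y)]. \tag{1}$$

This formula of Ubhaya [13] is contained in Smarzewski's theory of admissible subsets [12]. It gives the error in terms of the worst violation of a single defining inequality. We shall find out how much of (1) survives when the differences of a function are required to be isotone. There are two standard forms of this requirement.

**DEFINITION 1.** Let $X$ be a lattice, and put

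$$\varepsilon_f=\sup_{x,y\in X}\,[f(x)+f(y)-f(x\vee y)-f(x\wedge y)].$$

The function $f$ is called supermodular if $\varepsilon_f=0$.

**DEFINITION 2.** Let $X=X_1\times\dots\times X_d$ be a grid, i.e., a product of chains with at least two elements each. For $a,b\in X$ with $a_i<b_i$ for all $i$, put

$$\Delta f[a,b]=\sum_{x\in\{a_1,b_1\}\times\dots\times\{a_d,b_d\}}(-1)^{\#\{i:\,x_i=a_i\}}f(x),\qquad \varepsilon_f=\sup_{a,b}\max(0,-\Delta f[a,b]).$$

The function $f$ is called $d$-increasing if $\varepsilon_f=0$.

In either case we call $\varepsilon_f$ the defect of $f$, and $G$ is the set of bounded functions with defect zero. The definitions agree on a product of two chains, where they describe the negatives of Monge matrices [1]. Distribution functions of $d$ variables are $d$-increasing. The estimates $\theta_f\ge\varepsilon_f/4$ and $\theta_f\ge 2^{-d}\varepsilon_f$, respectively, are immediate, so the problem is to bound $\theta_f$ from above.

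Throughout, $c$ and $C$ are positive constants depending at most on $d$. For $n\ge2$ and $0<\varepsilon\le\frac12$ set

$$A_d(n)=\begin{cases}\log n,&d=2,\\ n^{d-2},&d\ge3,\end{cases}\qquad \Omega_d(\varepsilon)=\begin{cases}\varepsilon\log(1/\varepsilon),&d=2,\\ \varepsilon^{2/d},&d\ge3.\end{cases}$$

We shall prove three results, each with matching upper and lower bounds.

* For supermodular functions on the lattice of subsets of an $N$-element set, the supremum of $\theta_f/\varepsilon_f$ has order $N^2$.
* For $d$-increasing functions on a product of $d\ge2$ chains of $n$ elements, this supremum has order $A_d(n)$.
* For $d$-increasing functions on arbitrary grids, $d\ge2$, the supremum of $\theta_f$ subject to $\|f\|\le1$ and $\varepsilon_f\le\varepsilon$ has order $\Omega_d(\varepsilon)$.

In Section 2 we use admissible subsets to construct an explicit approximation in two variables. Section 3 treats set functions. The upper bounds for $d$-increasing functions are in Section 4, and their exactness is shown in Sections 5 and 6. The last section also shows that for $d\ge2$ no fixed number of points determines the error, even up to a constant factor. We do not determine the best constants, nor the order for supermodular functions on a product of a fixed number $d\ge3$ of long chains.

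The error is bounded by a constant multiple of the defect for convex functions in a fixed dimension (Hyers and Ulam [6]) and for modular set functions (Kalton and Roberts [7]). For submodular set functions, the negatives of supermodular ones, Chierichetti, Dasgupta and Kumar [3] obtained an upper bound of order $N^2$ and a lower bound of order $\sqrt N$. Section 3 closes this gap. In two variables, Omladič and Stopar [9] showed that conditions on single rectangles do not suffice to insert a copula between two quasi-copulas, and they gave a dual criterion akin to (6) below. We know of no earlier sharp estimates in the setting of Definition 2 with $d\ge2$.

Several of our tools have other origins. The recursion in Section 4 is modelled on Chan's algorithm for Klee's measure problem [2], and its levelling step is a one-sided form of that of Diliberto and Straus [4]. The Riesz product in Section 5 follows Halász's proof [5] of Schmidt's theorem on irregularities of distribution [10], and the lattice used there is classical in that subject [11]. What we need in addition is a test function that is nonnegative.

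## 2. Approximation by Supermodular Functions of Two Variables

A subset $P$ of $B(Y)$ is admissible in the sense of [12] if it is invariant under addition of constants and every $r\in B(Y)$ has a least majorant and a greatest minorant in $P$. In the following lemma, defects are those of formula (1).

**LEMMA 1.** *Let $Y$ be a chain, let $p,q\in B(Y)$, and let $q-p$ be isotone. Then*

$$P=\{h\in B(Y): h-p\text{ and }q-h\text{ are isotone}\}$$

*is admissible. The least majorant of $r\in B(Y)$ in $P$ is*

$$l(y)=\max\Big\{p(y)+\sup_{z\le y}(r-p)(z),\ \ q(y)+\sup_{z\ge y}(r-q)(z)\Big\}.$$

*If $\eta=\max(\varepsilon_{r-p},\varepsilon_{q-r})$, then $l-\eta/2$ is a best approximation to $r$ in $P$, with error $\eta/2$.*

*Proof.* For $z\in Y$ let $h_z(y)=r(z)+p(y)-p(z)$ when $y\ge z$, and $h_z(y)=r(z)+q(y)-q(z)$ when $y\le z$. Then $h_z\in P$, and every $h\in P$ with $h(z)\ge r(z)$ satisfies $h\ge h_z$. Since $P$ is closed under bounded suprema, $l=\sup_z h_z$ is the least majorant. Replacing $(r,p,q)$ by $(-r,-q,-p)$ gives the greatest minorant.

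Moreover, $0\le l-r\le\sup_{y,z}[h_z(y)-r(y)]=\eta$, so $\|l-\eta/2-r\|\le\eta/2$. By (1), no element of $P$ is closer to $r$. ∎

**THEOREM 1.** *Let $X=\{0,\dots,n\}\times Y$, where $n\ge1$ and $Y$ is any chain. The error of supermodular approximation of $f\in B(X)$ satisfies*

$$\theta_f\le\left(\tfrac14+\tfrac12\lceil\log_2 n\rceil\right)\varepsilon_f .$$

*If $X$ is finite, an approximation with this accuracy can be found in $O(|X|)$ arithmetic operations and comparisons.*

*Proof.* Write $f_k=f(k,\cdot)$ and $\varepsilon=\varepsilon_f$. For $a<b$ the function $f_b-f_a$ has defect at most $\varepsilon$ on $Y$. By (1) there is $e$ with $\|e\|\le\varepsilon/2$ such that $f_n-f_0+e$ is isotone. Put $g_0=f_0-e/2$ and $g_n=f_n+e/2$.

Suppose that $g_a,g_b$ have been defined with errors at most $\delta$, that $g_b-g_a$ is isotone, and that $b-a\ge2$. Let $k=\lfloor(a+b)/2\rfloor$. The defects of $f_k-g_a$ and $g_b-f_k$ are at most $\varepsilon+2\delta$. Lemma 1 therefore gives $g_k$ such that $g_k-g_a$ and $g_b-g_k$ are isotone and $\|f_k-g_k\|\le\delta+\varepsilon/2$.

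After $\lceil\log_2n\rceil$ rounds of bisection all rows are defined, and $g(k,y)=g_k(y)$ is supermodular. Each row requires only a bounded number of running maxima. ∎

## 3. Approximation by Supermodular Set Functions

In this section $G$ and $\varepsilon_f$ are given by Definition 1. We first construct a long order-convex family of subsets of a small set.

Fix $n\ge1$. Divide $Z=\{1,\dots,n(n+3)\}$ into consecutive segments $Z_1,\dots,Z_{n+3}$ of $n$ integers. Let $E$ be the union of disjoint sets $E_0,\dots,E_4$ with $n+1$ elements each. Choose $w:Z\to E$ so that each $Z_k$ is mapped one-to-one into $E_{k\bmod 5}$ and different segments have different images. This is possible because each $E_i$ has $n+1$ subsets of $n$ elements.

Call $T\subset Z$ a window if it contains $2n$ consecutive integers and is contained in a set of $3n$ consecutive integers. Let $\mathcal W$ be the family of images $w(T)$ of windows.

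**LEMMA 2.** *There are real functions $j$ and $U$ on the subsets of $E$ with the following properties:*

(i) *$U$ is isotone, and it is constant on $\mathcal W$;*

(ii) *$|j(S')-j(S)|\le|S'\setminus S|+U(S')-U(S)$ whenever $S\subset S'$;*

(iii) *the sets $I(t,x)=w(\{t+1,\dots,t+x\})$, where $0\le t\le n^2$ and $2n\le x\le3n$, belong to $\mathcal W$, have $x$ elements, and satisfy $j(I(t,x))=2t+x+1$.*

*Proof.* The map $w$ is one-to-one on any five consecutive segments, and hence on each window. We claim that for windows $T,T'$,

$$w(T)\subset w(T')\quad\text{implies}\quad T\subset T'. \tag{2}$$

Indeed, $T$ contains some $Z_k$. The window $T'$ meets at most one segment whose index is congruent to $k$ modulo 5, and its part of that segment must be mapped onto $w(Z_k)$. Hence $Z_k\subset T'$. Thus $T\cup T'$ lies in the segments with indices between $k-2$ and $k+2$, and (2) follows.

Any set lying between two windows is a window. By (2), any set lying between two members of $\mathcal W$ therefore belongs to $\mathcal W$. Let $\Lambda=2n(n+3)$. Put $U(S)=\Lambda$ if $S\in\mathcal W$, put $U(S)=0$ if $S$ contains no member of $\mathcal W$, and put $U(S)=2\Lambda$ otherwise. The convexity just proved gives (i).

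For a window $T$, let $j(w(T))$ be twice the median of $T$. This is well defined by (2). Put $j=0$ outside $\mathcal W$, so that $0\le j\le\Lambda$. Suppose that $T$ contains $\{a+1,\dots,a+2n\}$ and has $\alpha$ elements to the left of this interval and $\beta$ to the right. Since $\alpha+\beta\le n$, the middle elements of $T$ lie in the interval, and

$$j(w(T))=2a+2n+1+\beta-\alpha .$$

This proves (iii). With (2), it also proves (ii) when $S,S'\in\mathcal W$. If neither set is in $\mathcal W$, the left side of (ii) is zero. If exactly one is, then $U(S')-U(S)=\Lambda$, and (ii) holds again. ∎

**THEOREM 2.** *Let $X$ be the lattice of subsets of an $N$-element set, $N\ge20$. Then the error of supermodular approximation satisfies*

$$\frac{(\lfloor N/10\rfloor-1)^2}{12}\ \le\ \sup_{f\notin G}\frac{\theta_f}{\varepsilon_f}\ \le\ \frac{N^2}{16}.$$

*Proof.* We shall use the identity

$$|S\cup T|^2+|S\cap T|^2-|S|^2-|T|^2=2\,|S\setminus T|\,|T\setminus S|. \tag{3}$$

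It shows that $f(S)+\frac12\varepsilon_f(|S|-N/2)^2-\varepsilon_fN^2/16$ is supermodular. This gives the upper bound, whose order is known from [3].

For the lower bound take $n=\lfloor N/10\rfloor-1$. We use two disjoint copies of $E$ and let $f$ be independent of the remaining elements. Thus $f$ will be a function of a pair $(S,T)$ of subsets of $E$. With $\sigma(S)=(-1)^{|S|}/2$, define

$$f_0(S,T)=|S||T|+j(S)\sigma(T)+\sigma(S)j(T)+U(S)|T|+|S|U(T),$$

$$f(S,T)=f_0(S,T)+2\|f_0\|\,(|S|^2+|T|^2).$$

First we show that $\varepsilon_f\le1$. Consider two pairs. If their first components are incomparable, or their second components are, then (3) shows that the supermodular inequality holds for them. If the pairs are comparable, it holds with equality. There remain the pairs $(S,T')$ and $(S',T)$ with $S\subsetneq S'$ and $T\subsetneq T'$. For these we must estimate

$$Df=f(S',T')-f(S',T)-f(S,T')+f(S,T).$$

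Put $a=|S'\setminus S|$, $b=|T'\setminus T|$, $u=U(S')-U(S)$ and $v=U(T')-U(T)$. The increments of $\sigma$ have modulus at most 1, so Lemma 2 gives

$$Df\ge ab-(a+u)-(b+v)+ub+av\ge(a-1)(b-1)-1\ge-1 .$$

Now let $g$ be supermodular and $h=g-f$. For $2n\le x,y\le3n$ define

$$M(x,y)=n^{-4}\sum_{s,t=1}^{n^2}h(I(s,x),I(t,y)).$$

Fix $x,y<3n$. Let $\alpha\in\{0,1\}$ be the parity of $y$, and let $\beta\in\{0,1\}$ be the parity of $x$. For $1\le s,t\le n^2$ take

$$S=I(s,x),\quad S'=I(s-\alpha,x+1),\quad T=I(t,y),\quad T'=I(t-\beta,y+1).$$

Then $a=b=1$ and $u=v=0$. Moreover, $j(S')-j(S)=(-1)^y$ and $\sigma(T')-\sigma(T)=-(-1)^y$, and likewise with the two variables interchanged. Hence $Df=1-1-1=-1$, and so $Dh\ge1$.

Average this inequality over $s$ and $t$. Shifting one summation index by 1 changes an average by at most $2\|h\|/n^2$, and there are at most four such shifts in all. Therefore

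$$M(x+1,y+1)-M(x+1,y)-M(x,y+1)+M(x,y)\ge1-8\|h\|/n^2. \tag{4}$$

When (4) is summed over the $n^2$ pairs $(x,y)$, the left side reduces to four values of $M$. Thus $4\|h\|\ge n^2-8\|h\|$, and $\theta_f\ge n^2/12$. ∎

## 4. Approximation by $d$-Increasing Functions

From here on $G$ and $\varepsilon_f$ are given by Definition 2, with $d\ge2$.

A finite grid will be identified with $\prod_i\{0,\dots,n_i\}$. Its cells are the points of $Q=\prod_i\{1,\dots,n_i\}$. A block is a nonempty subset of $Q$ which is a product of intervals of integers. A layer is a block of the form $\{q\in Q:q_i=t\}$. Put

$$\nu(q)=\nu_f(q)=\Delta f[q-(1,\dots,1),\,q],\qquad \nu(R)=\sum_{q\in R}\nu(q),\qquad\langle\nu,K\rangle_R=\sum_{q\in R}\nu(q)K(q).$$

The sums $\nu(R)$ over blocks are exactly the numbers $\Delta f[a,b]$. Every function $\nu$ on $Q$ arises in this way, from $f(x)=\sum_{q\le x}\nu(q)$.

Extend a function $K$ on $Q$ by zero, and define

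$$\mu(x)=\sum_{e\in\{0,1\}^d}(-1)^{e_1+\dots+e_d}K(x+e),\qquad V(K)=\sum_{x\in X}|\mu(x)|.$$

If $\chi_x$ is the indicator of $\{q\in Q:q\le x\}$, then summation by parts gives

$$\langle\nu_f,K\rangle_Q=\sum_x\mu(x)f(x),\qquad K=\sum_x\mu(x)\chi_x. \tag{5}$$

**LEMMA 3.** (i) *On any grid a best approximation exists, and $\theta_f$ is the supremum of the errors of the restrictions of $f$ to finite subgrids.*

(ii) *Let $X\subset[0,1]^d$ be a finite grid containing the vertices of the cube. The piecewise multilinear interpolant of $f$ on $[0,1]^d$ has the same norm, defect and error as $f$.*

(iii) *On a finite grid,*

$$\theta_f=\max\{-\langle\nu_f,K\rangle_Q:\ K\ge0,\ V(K)\le1\}. \tag{6}$$

*Proof.* (i) Let $t$ be that supremum, so that $t\le\theta_f$. In the compact product of the intervals $[f(x)-t,f(x)+t]$, the functions that are $d$-increasing on a given finite subgrid form a nonempty closed set. These sets have the finite intersection property. A common element belongs to $G$ and lies within $t$ of $f$.

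(ii) A mixed difference of the interpolant equals $\sum_q\nu(q)\prod_i\varphi_i(q_i)$. Here $\varphi_i(k)\in[0,1]$ is the fraction of the $k$th interval of $X_i$ covered by $[a_i,b_i]$. The sets $\{\varphi_i>t\}$ are intervals, so this sum is an average of numbers $\nu(R)$ and zeros. Thus the defect is preserved, and clearly so is the norm. Interpolating and restricting elements of $G$ now shows that the errors agree.

(iii) The distance from $f$ to the cone $G$ is the maximum of $-\sum\mu(x)f(x)$ over functionals $\mu$ that are nonnegative on $G$ and satisfy $\sum|\mu(x)|\le1$. By Farkas' lemma, the functionals nonnegative on $G$ are those of the form $g\mapsto\langle\nu_g,K\rangle_Q$ with $K\ge0$. Now apply (5). ∎

For the next two lemmas, fix a finite grid, a function $f$, a number $\varepsilon\ge\varepsilon_f$, and $K\ge0$ with $V(K)\le1$.

We say that $x\in X$ cuts the block $R=\prod_i\{l_i,\dots,u_i\}$ in direction $i$ if $l_i\le x_i<u_i$. Let $T(R)$ be the set of points which cut $R$ in at least two directions, and put

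$$W(R)=\sum_{x\in T(R)}|\mu(x)|,\qquad H_R=\sum_{x\in T(R)}\mu(x)\chi_x .$$

If $R'\subset R$, then $T(R')\subset T(R)$. If $x\notin T(R)$, then the restriction of $\chi_x$ to $R$ depends on at most one variable and has variation at most 1. Here the variation of a sequence is $\operatorname{Var}a=\sum_t|a(t+1)-a(t)|$.

**DEFINITION 3.** A function $F$ on a block $R$ is called levelled if $\min_RF=0$ and

$$F(q)=H_R(q)+\sum_{i=1}^da_i(q_i), \tag{7}$$

where $\operatorname{Var}a_i\le W(R)$ for all $i$.

**LEMMA 4.** (i) *Let $F$ have the form* (7), *with $0\le F\le M$ and $\operatorname{Var}a_i\le M$ for all $i$. Then there is a levelled function $F'$ on $R$ such that*

$$\langle\nu,F\rangle_R\ge\langle\nu,F'\rangle_R-d\,(2M+W(R))\,\varepsilon .$$

(ii) *A levelled function satisfies $F\le(d+1)W(R)$. If, in addition, $R$ is a single cell or $\nu(R)\le4\varepsilon$, then $|\langle\nu,F\rangle_R|\le C\varepsilon W(R)$.*

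*Proof.* (i) Put $F_0=F$, and define successively

$$p_i(t)=\min\{F_{i-1}(q):q\in R,\ q_i=t\},\qquad F_i(q)=F_{i-1}(q)-p_i(q_i).$$

Then $0\le p_i\le M$, and $F'=F_d$ has minimum zero.

The number $p_i(t)-a_i(t)$ is the minimum, over the other coordinates, of $H_R$ plus terms independent of $t$. When $q_i$ passes from $t$ to $t+1$, the function $H_R$ changes by at most the sum of $|\mu(x)|$ over $x\in T(R)$ with $x_i=t$. The minimum changes by no more. Hence $\operatorname{Var}(a_i-p_i)\le W(R)$, and $F'$ is levelled.

Decomposing $p_i$ by its level sets, we write it as a nonnegative combination of indicators of intervals. The sum of the coefficients is at most $\max p_i+\operatorname{Var}p_i\le2M+W(R)$. Each interval determines a subblock of $R$, on which the sum of $\nu$ is at least $-\varepsilon$. This proves (i).

(ii) Each of the $d+1$ terms in (7) has oscillation at most $W(R)$, which gives the first assertion. For a single cell it follows that $F=0$.

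In general $H_R(u)=0$ at the upper corner $u$ of $R$, so

$$F(q)=F(u)+H_R(q)+\sum_i[a_i(q_i)-a_i(u_i)].$$

This is a linear combination of indicators of subblocks, and the absolute values of its coefficients sum to at most $(2d+2)W(R)$. The complement of a subblock $R'$ in $R$ is a disjoint union of at most $2d$ blocks. Thus $\nu(R)\le4\varepsilon$ implies $-\varepsilon\le\nu(R')\le(2d+4)\varepsilon$, and (ii) follows. ∎

By a dissection of depth $J$ we mean the following family of blocks. Generation 0 consists of $Q$. A block of generation $k<J$ is either terminal or has one or two children in generation $k+1$. The children are obtained by partitioning its $i$th side into intervals, where $i\equiv k+1\pmod d$. All blocks of generation $J$ are terminal.

**LEMMA 5.** *Suppose that there is a dissection of depth $J$ in which each terminal block $R$ is a single cell or satisfies $\nu(R)\le4\varepsilon$. Then*

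$$\theta_f\le C\varepsilon\sum_{k=0}^J2^{k(d-2)/d}.$$

*Proof.* By (5), Lemma 4(i) applies to $K$ on $Q$ with $M=1$. It produces a levelled function $F_Q$.

Suppose that $F_R$ has been constructed and that $R'$ is a child of $R$. On $R'$, the difference $H_R-H_{R'}$ is a sum of functions of one variable, each of variation at most $W(R)$. So Lemma 4(i) applies to the restriction of $F_R$ to $R'$, with $M=(d+1)W(R)$. It produces $F_{R'}$.

Adding the resulting inequalities and using Lemma 4(ii) on the terminal blocks, we obtain

$$-\langle\nu,K\rangle_Q\le C\varepsilon\Big(1+\sum_RW(R)\Big), \tag{8}$$

where the sum is over all blocks of the dissection.

Fix a point $x$ and two directions, and count the blocks which $x$ cuts in both. The parent of such a block is also cut in both. A division in one of the two directions leaves at most one such child, and any other division leaves at most two. Generation $k$ therefore contains at most $2^{(d-2)\lceil k/d\rceil}$ such blocks.

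Since $\sum|\mu(x)|\le1$, the sum of $W(R)$ over generation $k$ is at most $\binom d2\,2^{(d-2)\lceil k/d\rceil}$. As $K$ was arbitrary, (6) and (8) give the assertion. ∎

**THEOREM 3.** *Let $X$ be a product of $d\ge2$ chains, and let $f\in B(X)$.*

(i) *If each chain has at most $n$ elements, then $\theta_f\le CA_d(n)\,\varepsilon_f$.*

(ii) *If the chains are arbitrary, $\|f\|\le1$, $0<\varepsilon\le\frac12$ and $\varepsilon_f\le\varepsilon$, then $\theta_f\le C\,\Omega_d(\varepsilon)$.*

*Proof.* For (i), halve the sides in cyclic order, as evenly as possible. After $J=d\lceil\log_2n\rceil$ steps only single cells remain, and Lemma 5 applies with $\varepsilon=\varepsilon_f$.

For (ii), we may assume by Lemma 3(i) that $X$ is finite. Interpolate $f$ multilinearly and divide every interval of the grid into many equal parts. By Lemma 3(ii), the norm, defect and error are unchanged. We may thus assume that the sum of $|\nu|$ over each layer is at most $\varepsilon$.

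Declare a block terminal if $\nu(R)\le4\varepsilon$. Otherwise divide it, in the prescribed direction $i$, just after the first index $t$ for which $\nu(R\cap\{q_i\le t\})\ge\nu(R)/2$. Each part has sum at most $\nu(R)/2+\varepsilon<\nu(R)$, so both are nonempty.

Since $\nu(Q)\le2^d$, induction gives $\nu(R)\le2^{d-k}+2\varepsilon$ in generation $k$. The process therefore ends by generation $J=\lceil d+\log_2(1/\varepsilon)\rceil$. Lemma 5 now gives $\theta_f\le C\varepsilon\log(1/\varepsilon)$ for $d=2$, and $\theta_f\le C\varepsilon\cdot\varepsilon^{-(d-2)/d}$ for $d\ge3$. ∎

## 5. Exactness of the Estimates on Finite Grids

For $d=2$ we shall use

$$\Gamma=\{(a+b\sqrt2,\ a-b\sqrt2):a,b\in\mathbb Z\},\qquad\lambda=17+12\sqrt2 .$$

We have $33<\lambda<34$ and $1/\lambda=17-12\sqrt2$. Thus $(x,y)\mapsto(\lambda x,y/\lambda)$ maps $\Gamma$ onto itself. For $m\ge1$ put

$$\varphi_r(x,y)=2\pi(\lambda^rx+\lambda^{-r}y),\qquad S=\sum_{r=0}^{m-1}(1-\cos\varphi_r).$$

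Since $x+y$ is an integer on $\Gamma$, the function $S$ vanishes on $\Gamma$.

**LEMMA 6.** *There is a smooth function $\Phi$ on the plane such that*

$$\tfrac12S\le\Phi\le\tfrac32S,\qquad\Phi_{xy}\ge-4\pi^2,\qquad|\Phi_x|,\,|\Phi_y|\le4\pi(2\lambda)^m .$$

*Proof.* For a nonzero $e=(e_0,\dots,e_{m-1})\in\{-1,0,1\}^m$, let $|e|$ be the number of its nonzero entries. Put $\xi_e=\sum e_r\lambda^r$ and $\eta_e=\sum e_r\lambda^{-r}$. If the first and last nonzero entries have indices $r$ and $r+t$, then

$$|\xi_e|\ge\tfrac{31}{32}\lambda^{r+t},\qquad|\eta_e|\ge\tfrac{31}{32}\lambda^{-r},\qquad|\xi_e\eta_e|\ge\tfrac12\lambda^t. \tag{9}$$

Define

$$\Phi(x,y)=\sum_{e\ne0}2^{-|e|}\,\frac{1-\cos2\pi(\xi_ex+\eta_ey)}{\xi_e\eta_e}.$$

The bound on the first derivatives follows from (9) and $\sum2^{-|e|}\le2^m$. Also,

$$\Phi_{xy}=4\pi^2\Big[\prod_{r=0}^{m-1}(1+\cos\varphi_r)-1\Big]\ge-4\pi^2 .$$

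The terms of $\Phi$ with $|e|=1$ sum to $S$. For the other terms, the subadditivity of $|\sin|$ and the Cauchy–Schwarz inequality give

$$1-\cos\sum_ke_k\varphi_k\le(t+1)\sum_{k=r}^{r+t}(1-\cos\varphi_k).$$

For fixed $r$ and $t\ge1$, the weights $2^{-|e|}$ sum to $2^{t-1}$. For fixed $t$, each $k$ belongs to at most $t+1$ intervals $[r,r+t]$. Hence, by (9),

$$|\Phi-S|\le S\sum_{t\ge1}(t+1)^2(2/\lambda)^t\le S\sum_{t\ge1}(8/\lambda)^t\le\tfrac12S.\qquad∎$$

**EXAMPLE 1.** Let $d=2$. For $x,y\ge0$ define

$$f(x,y)=\#\big(\Gamma\cap((0,x]\times(0,y])\big)-\frac{xy}{306}. \tag{10}$$

A suitable power of $(x,y)\mapsto(\lambda x,y/\lambda)$ carries any axis-parallel rectangle of area 306 to one whose side ratio lies in $[1/\lambda,\lambda]$. Both sides then exceed 3. Every point of the plane is within $(1+\sqrt2)/2$, in each coordinate, of a point of $\Gamma$. So the rectangle contains a point of $\Gamma$ in its interior. Consequently a rectangle of area $A$ contains at least $\lfloor A/306\rfloor$ such points, and

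$$\Delta f[a,b]\ge-1\qquad\text{for all }a,b.$$

On the other hand, distinct points of $\Gamma$ satisfy $|x-x'|\,|y-y'|\ge1$. For an integer $L$, the square $(0,L]^2$ therefore contains at most $L^2$ of them.

Let $L\ge8\pi\lambda$ be an integer, and let $m$ be the largest integer with $4\pi(2\lambda)^m\le L$. Restrict $f$ to the grid $\{k/L:0\le k\le L^2\}^2$, and put $K(q)=\Phi(q/L)$. By Lemma 6,

$$0\le\Phi\le3m,\qquad |\Phi_{xy}|\le\Phi_{xy}+8\pi^2,\qquad |\Phi_x|,\,|\Phi_y|\le L.$$

The interior points of the grid contribute to $V(K)$ at most $\iint_{[0,L]^2}|\Phi_{xy}|\le6m+8\pi^2L^2$. The four sides contribute at most $4L^2$, and the corners at most $12m$. Hence $V(K)\le84L^2$.

On the square corresponding to a cell $q$, the function $\Phi$ differs from $K(q)$ by at most 2. In particular, $K(q)\le2$ if that square meets $\Gamma$. The integral of $\cos\varphi_r$ over $[0,L]^2$ has modulus at most $\pi^{-2}$, so the integral of $\Phi$ is at least $mL^2/4$. It follows that

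$$\langle\nu,K\rangle_Q\le2L^2-\frac{mL^2/4-2L^2}{306}\le\Big(3-\frac m{1224}\Big)L^2 .$$

By (6), the error on this grid is at least $c\log L$ for all sufficiently large $L$.

**EXAMPLE 2.** Let $d\ge3$ and $X=\{0,\dots,2L\}^d$. Let $s(q)$ be the number of even coordinates of a cell $q$. Put $\nu(q)=-1$ if $s(q)=0$, put $\nu(q)=1$ if $s(q)=1$, and put $\nu(q)=0$ otherwise. Let $f(x)=\sum_{q\le x}\nu(q)$.

Suppose that the $i$th side of a block $R$ contains $o_i$ odd and $e_i$ even numbers. Then

$$\nu(R)=\sum_ie_i\prod_{k\ne i}o_k-\prod_io_i .$$

This is nonnegative if some $o_i=0$. Otherwise it is at least $-1$, because $e_i\ge o_i-1$ and $\prod_io_i-1\le\sum_i(o_i-1)\prod_{k\ne i}o_k$. Thus $\varepsilon_f=1$.

Take $K=(s-1)^2$, so that $\langle\nu,K\rangle_Q=-L^d$. If $z_i$ is the indicator of the cells with $q_i$ even, then

$$K=1-\sum_iz_i+2\sum_{i<k}z_iz_k.$$

We have $V(1)=2^d$, $V(z_i)=2^dL$ and $V(z_iz_k)=2^dL^2$. By (6),

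$$\theta_f\ge\frac{L^{d-2}}{2^d(d^2+1)} .$$

**THEOREM 4.** *For every $d\ge2$ and $n\ge2$ there is a function $f$ on a product of $d$ chains of $n$ elements such that $\theta_f\ge cA_d(n)\,\varepsilon_f>0$.*

*Proof.* For large $n$, take Example 1 or 2 with the largest $L$ for which its grid has at most $n$ points on each side, and extend $\nu$ by zero. The defect remains at most 1, and the error does not decrease. For the remaining $n$, use $\theta_f\ge2^{-d}\varepsilon_f$ with any $f\notin G$. ∎

Letting $L\to\infty$ in Example 1 shows that the Hyers–Ulam theorem has no analogue for supermodular functions of two real variables.

**COROLLARY 1.** *The function* (10) *violates the supermodular inequality on $[0,\infty)^2$ by at most* 1, *but $\sup|f-g|=\infty$ for every real supermodular function $g$ on $[0,\infty)^2$, bounded or not.*

## 6. Approximation by Copulas

A quasi-copula is an isotone function on $[0,1]^d$ which is 1-Lipschitz in each variable, vanishes when a coordinate is 0, and equals $x_i$ when all the other coordinates are 1. A copula is a $d$-increasing quasi-copula.

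We shall use Sklar's theorem (see [8]): every distribution function $H$ on $\mathbb R^d$, with margins $H_1,\dots,H_d$, has the form $H(x)=D(H_1(x_1),\dots,H_d(x_d))$ for some copula $D$. The next theorem shows that Theorem 3(ii) is exact even for quasi-copulas.

**THEOREM 5.** *Let $d\ge2$ and $0<\varepsilon\le\frac12$. Every quasi-copula with defect at most $\varepsilon$ lies within $C\,\Omega_d(\varepsilon)$ of a copula. There is a quasi-copula with defect at most $\varepsilon$ whose distance from every $d$-increasing function is at least $c\,\Omega_d(\varepsilon)$.*

*Proof.* Let $F$ be a quasi-copula with $\varepsilon_F\le\varepsilon$, and put $\delta=2^d\theta_F$. By Theorem 3, $\delta\le C\,\Omega_d(\varepsilon)$. If $\delta\ge\frac12$, any copula will do.

Otherwise, restrict a best approximation $g$ to a uniform grid of mesh at most $\varepsilon$, and put $H_0(x)=\sum_{q\le x}\nu_g(q)$. Then $|H_0-F|\le\delta$ on the grid. Hence $H=H_0/H_0(1,\dots,1)$ is the restriction of a distribution function, and $|H-F|\le2\delta$ on the grid. In particular, $|H_i(x_i)-x_i|\le2\delta$ there. The copula $D$ from Sklar's theorem thus satisfies $|D-F|\le2(d+1)\delta$ on the grid. The Lipschitz conditions give $\|D-F\|\le2(d+1)\delta+2d\varepsilon$.

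It suffices to prove the second assertion for small $\varepsilon$. Take the array $\nu$ of Example 1 or 2 with $L=\lceil\varepsilon^{-1/d}\rceil$. Surround it by a frame one cell thick, and put $\nu=1$ on the frame. All block sums are still at least $-1$. Blocks meeting the frame have nonnegative sums, and every layer has a positive sum. The sum over the original array lies in $[-1,L^2]$ in Example 1 and equals $(d-1)L^d$ in Example 2. So the new total sum $\tau$ satisfies $L^d\le\tau\le CL^d$.

Place the enlarged grid in $[0,1]^d$ so that the width of each layer is its sum divided by $\tau$. Let $F$ be the multilinear interpolant of $\tau^{-1}\sum_{q\le x}\nu(q)$. It has the boundary values of a quasi-copula.

An increment of $\tau F$ between neighbouring grid points in direction $i$ is the sum of $\nu$ over a set

$$\{q:\ q_i=t,\ q_k\le x_k\text{ for }k\ne i\}.$$

This set is empty or is a block meeting the frame. Its complement in the layer is a disjoint union of blocks meeting the frame. Hence the increment of $F$ lies between 0 and the width of the layer. Interpolation preserves these bounds on the slopes, so $F$ is a quasi-copula.

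By Lemma 3, $\varepsilon_F\le1/\tau\le\varepsilon$. On the inner grid $\tau F$ has the original array $\nu$. By (6) and the examples, $\theta_F\ge cA_d(L)/\tau\ge c\,\Omega_d(\varepsilon)$. ∎

Formula (1) determines the error of isotone approximation from pairs of points. Our last result shows that for $d\ge2$ no bounded number of points can play this role.

**COROLLARY 2.** *Let $d\ge2$, $N\ge1$ and $\eta>0$. There is a quasi-copula $F$ with $\theta_F>0$ such that, for every set $Y\subset[0,1]^d$ of at most $N$ points, some continuous $d$-increasing function $g$ satisfies $|F-g|\le\eta\,\theta_F$ on $Y$.*

*Proof.* Take $F$ from the second part of Theorem 5. The set $Y$ and the vertices of the cube lie in a grid with at most $N+2$ points on each side. Theorem 3(i) and Lemma 3(ii) give a continuous $d$-increasing $g$ with $|F-g|\le CA_d(N+2)\,\varepsilon$ on $Y$. Since $\varepsilon/\Omega_d(\varepsilon)\to0$, the assertion holds for small $\varepsilon$. ∎
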